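\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,enumerate}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\allowdisplaybreaks[4]

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\Prob{{\mathbb P}}
\def\M{{\cal M}}
\def\V{{\cal V}}
\def\D{{\mathbb D}}
\def\Id{{\rm Id}}
\def\dist{{\rm dist}}
\def\sgn{{\rm sgn}}
\def\res{{\rm res}}

\begin{document}

\begin{center}
{\large\bf Stretched exponential iteration bounds for $\ell_1$ minimization over the sphere with Gaussian and smoothed data}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\footnotesize
\noindent{\bf Abstract:} The manifold proximal point algorithm (ManPPA) for minimizing $\|Y^Tx\|_1$ over the unit sphere, where $Y\in\R^{n\times p}$, is known to converge finitely. We ask how many iterations it needs on random data from the worst initial point. If $Y$ is standard Gaussian, $n$ is large and $n^{10}\le p\le 2^{n^{1/3}}$, we show that with probability bounded away from zero there is a spherical cap of initial points from which ManPPA needs more than $2^{n^{1/3}/7}$ iterations, whatever stepsizes are used. We then prove a matching upper bound for infinite stepsize, where ManPPA is the linear programming recursion of Sp\"ath and Watson. If any matrix with columns in the unit ball is perturbed by Gaussian noise of standard deviation $\sigma\le1$, then the longest run has expected length at most $p^{O(n^{1/3})}\sigma^{-O(1)}$. Thus, when $p\ge n^{10}$ and both $p$ and $1/\sigma$ are polynomial in $n$, the average-case and smoothed complexities of this recursion are $\exp(n^{1/3+o(1)})$, and no other stepsize rule improves the exponent $1/3$.
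}

\section{Introduction}

Finding a sparse vector in a subspace \cite{QSW}, learning an orthogonal dictionary \cite{BJS} and fitting a hyperplane to data with outliers \cite{SW,TV} all lead to the problem
\begin{equation}\label{P}
\begin{array}{rl}
\min\limits_{x\in\R^n} & f(x):=\|Y^Tx\|_1\\
{\rm s.t.} & x\in\M:=\{u\in\R^n:\;\|u\|=1\},
\end{array}
\end{equation}
where $Y\in\R^{n\times p}$. The manifold proximal point algorithm (ManPPA) of Chen, Deng, Ma and So \cite{CDMS} takes a proximal step for $f$ in the tangent hyperplane and then normalizes. They showed that it finds an $\epsilon$-stationary point in $O(\epsilon^{-2})$ iterations and that, for small stepsizes, it converges quadratically near a set of weak sharp minima. Yu, Zeng and Pong \cite{YZP} studied a reweighted version through the Kurdyka-{\L}ojasiewicz (KL) property. For \eqref{P}, they obtained linear convergence when the optimal value is positive, and finite convergence when the limit lies in a set of weak sharp minima \cite[Theorems~4.4 and 4.8]{YZP}. Chen, Pan and Qi \cite[Corollary~3.4]{CPQ} recently removed the sharpness assumption: ManPPA with a fixed stepsize always converges finitely. With infinite stepsize, ManPPA is the recursion of linear programs introduced by Sp\"ath and Watson \cite{SW} and used for dual principal component pursuit in \cite{TV}, and it also converges finitely.

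These results do not say how long finite convergence takes. The KL arguments involve constants and neighborhoods that are not quantified. For the Sp\"ath-Watson recursion, the only bound we know for general data and arbitrary initial points is $2\binom p{n-1}$, obtained by counting vertices. The usual way to explain why a finite algorithm is fast is smoothed analysis \cite{ST}, in which the data are slightly perturbed at random. For local search one then bounds the longest run over all initial points. This gives polynomial bounds for the $k$-means method \cite{AMR} and for local max-cut on complete graphs \cite{ABPW}, and a quasi-polynomial bound for local max-cut on all graphs \cite{ER}. It is natural to expect the same for \eqref{P}.

In this paper we show that this expectation is false, and we determine the correct growth rate. Suppose that $Y$ is standard Gaussian, $n$ is large and $n^{10}\le p\le2^{n^{1/3}}$. With probability at least an absolute constant, there is a cap of initial points from which ManPPA needs more than $2^{n^{1/3}/7}$ iterations (Theorem~\ref{lower}). This holds for all stepsizes, and indeed for every method that takes a nonincreasing step in the tangent hyperplane and normalizes. Conversely, let $Y$ be any matrix with columns in the unit ball, perturbed by Gaussian noise of standard deviation $\sigma\le1$. Then the longest run of the Sp\"ath-Watson recursion has expected length at most $p^{O(n^{1/3})}\sigma^{-O(1)}$ (Theorem~\ref{upper}). For polynomial $p\ge n^{10}$ and polynomial $1/\sigma$, the two bounds agree up to a factor $O(\log n)$ in the exponent.

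The exponent $1/3$ comes from counting bits. Descent is slow on a face of $\{f\le1\}$ that is within $2^{-\ell}$ of a nearly centered disc. Such a face can be described by $O(\ell^2)$ coefficients, each accurate to $O(\ell)$ bits, so a given face has this shape with probability $2^{-O(\ell^3)}$. There are exponentially many faces, and a second moment argument finds one that has this shape and traps the iterates when $\ell\approx n^{1/3}$. The upper bound shows that slow convergence cannot be obtained more cheaply. A run that is too long forces about $\ell^2$ independent linear relations on the data, each accurate to $\ell$ bits, among either the iterates or their multipliers.

Several ingredients come from earlier work. The description of the disc is due to Ben-Tal and Nemirovski \cite{BTN}. A variant of it gives a polynomial lower bound for the smoothed shadow vertex method \cite{HLZ}, and an extended formulation of a parabola gives an exponential worst-case bound for active-set methods \cite{BDHM}. Michel and Scott \cite{MS} proved a superpolynomial smoothed lower bound for the 3-FLIP algorithm, with adversarial pivoting on specially designed graphs. They too use exponentially many choices to tune random quantities to exponential accuracy. Bounding the progress made over a block of steps by a union bound follows \cite{ABPW,AMR,ER}.

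We also point out what is not proved. The slow initial points depend on $Y$, and we make no claim about random initialization or planted models. The lower bound is asymptotic and has large constants. The upper bound concerns infinite stepsize only; for a fixed finite stepsize, no bound uniform in the initial point exists (see Section~\ref{sec2}).

Section~\ref{sec2} contains notation, some standard facts and the algorithm. The lower bound is proved in Section~\ref{sec3} and the upper bound in Section~\ref{sec4}.

\section{Preliminaries}\label{sec2}

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, $s_{\min}$ for the smallest singular value, $[p]=\{1,\dots,p\}$ and $t_-=\max\{-t,0\}$. The columns of $Y$ are $y_1,\dots,y_p$, and $Y_I$ is the submatrix with columns in $I$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and constants in $O(\cdot)$ are also absolute.

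Let $F$ be the sum of $f$ and the indicator function of $\M$. By \cite[Lemma~2.7]{YZP},
\begin{equation}\label{distF}
\dist(0,\partial F(x))=\min_{\zeta\in\partial f(x)}\|(\Id-xx^T)\zeta\|\qquad\forall x\in\M .
\end{equation}
A point $x\in\M$ is \emph{stationary} if this quantity vanishes. Equivalently, $x$ minimizes $f$ over $\{z:\langle x,z\rangle=1\}$. We will use the following elementary facts.

\begin{lemma}\label{facts}
\begin{enumerate}[{\rm(i)}]
\item If $g$ is Gaussian in $\R^k$ with covariance $\sigma^2\Id$ and any mean, then $\Prob(\|g\|\le t)\le(t/\sigma)^k$.
\item If $\|\sum_{i=1}^kz_iv_i\|\le t$ for a unit vector $z$, then some $v_i$ is within $\sqrt k\,t$ of the span of the others.
\item Let $Z\subseteq\R^I$ be a subspace and $S\subseteq I$. There is $B\subseteq S$ such that the functionals $z\mapsto z_b$, $b\in B$, are linearly independent on $Z$, and each $z\mapsto z_i$, $i\in S$, is on $Z$ a combination of them with coefficients in $[-1,1]$.
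\item $N$ affine functions on an affine space of dimension at most $k$ realize at most $(2N+1)^k$ sign vectors in $\{-1,0,1\}^N$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), bound the density of each coordinate. For (ii), divide by the largest coefficient. For (iii), choose among the given functionals a basis of their span with the largest absolute determinant, and use Cramer's rule. Item (iv) follows from the standard bound $\sum_{i\le k}2^i\binom Ni$ on the number of faces of a hyperplane arrangement.
\end{proof}

Our lower bound applies to the following class of sequences.

\begin{definition}[Tangential descent]
A sequence $\{x^k\}\subseteq\M$ is a \emph{tangential descent sequence} if, for each $k$, there is $d^k$ with
\[
\langle x^k,d^k\rangle=0,\qquad f(x^k+d^k)\le f(x^k),\qquad x^{k+1}=\frac{x^k+d^k}{\|x^k+d^k\|}.
\]
\end{definition}

We call $x\in\M$ a \emph{vertex} if the columns indexed by $I(x):=\{i:y_i^Tx=0\}$ have rank $n-1$. ManPPA is stated as Algorithm~\ref{alg}, with the convention $1/\infty=0$. When $Y$ has rank $n$ and $t_k=\infty$, the subproblem is a linear program, and the required vertex solution exists.

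\begin{algorithm}
\caption{ManPPA for problem \eqref{P}\label{alg}}
\begin{algorithmic}
\STATE Choose $x^0\in\M$ and set $k=0$.
\STATE {\bf Step 1.} If $x^k$ is stationary, stop. Otherwise pick $t_k\in(0,\infty]$ and let $d^k$ minimize $f(x^k+d)+\|d\|^2/(2t_k)$ subject to $\langle x^k,d\rangle=0$. If $t_k=\infty$, choose $d^k$ so that $x^k+d^k$ is a multiple of a vertex.
\STATE {\bf Step 2.} Set $x^{k+1}=(x^k+d^k)/\|x^k+d^k\|$, increase $k$ by one and return to Step 1.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} generates a tangential descent sequence for every choice of stepsizes. By convexity, so does the line search version in \cite{CDMS}. The reweighted algorithm of \cite{YZP} reduces to Algorithm~\ref{alg} when its penalty is $\phi(s)=s$.

Let $T(Y)$ be the largest number of iterations of Algorithm~\ref{alg} with $t_k\equiv\infty$, over all $x^0\in\M$ and all choices of vertex solutions. Each iteration strictly decreases $f$ and produces a vertex. Hence
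\begin{equation}\label{trivial}
T(Y)\le2\binom p{n-1}\le2p^{\min\{n-1,\,p-n+1\}}.
\end{equation}
For a fixed finite stepsize $t$ and $n\ge2$, the analogous quantity is infinite. Indeed, near a maximizer $x^*$ of $f$ on $\M$ we have $f(x)=f(x^*)\langle x^*,x\rangle$. There an iteration multiplies the angle to $x^*$ by at most $1+tf(x^*)$, so escape can be made arbitrarily slow. The lower bound below is of a different kind, since it is uniform over all stepsizes, including $t=\infty$.

\section{A lower bound for Gaussian data}\label{sec3}

Throughout this section, $Y$ has independent standard Gaussian entries, $n$ is sufficiently large and $n^{10}\le p\le2^{n^{1/3}}$. We set
\[
\ell=\lceil n^{1/3}\rceil,\quad r=\ell+3,\quad q=2\ell+4,\quad
\tau=2^{-\ell},\quad\alpha=\tau^{1/3},\quad\varepsilon=\tau^{10},\quad\gamma=\tau^{30}.
\]
Note that $p\le1/\tau$ and $qr^2\le Cn$.

\subsection{A polyhedral description of a disc}

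Let $\D\subseteq\R^{r-1}$ be the disc of radius one centered at $\alpha e_1$ in the plane spanned by $e_1$ and $e_2$. The next lemma is the construction of \cite{BTN}, with the auxiliary variables scaled down.

\begin{lemma}\label{disc}
There are affine functions $A_j(v)=b_j+\langle a_j,v\rangle$ on $\R^{r-1}$, $j\in[q]$, with $\|(b_j,a_j)\|\le\tau^{-2}$, such that $\Psi(v):=\sum_j(A_j(v))_-$ has the following properties.
\begin{enumerate}[{\rm(i)}]
\item $\dist(v,\D)\le8\tau+2\Psi(v)$ for all $v$.
\item Every point of $\D$ is within $\tau$ of a point $v$ with $\Psi(v)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $v=\alpha e_1+(u,\tau\eta/\ell)$ with $u\in\R^2$ and $\eta\in\R^\ell$. Put $\omega_0=u$. For $j\in[\ell]$, let $(\xi_j,\zeta_j)$ be $\omega_{j-1}$ rotated clockwise by $0$ if $j=1$ and by $\pi/2^{j-1}$ if $j\ge2$, and put $\omega_j=(\xi_j,\eta_j)$. Our $q$ functions are
\[
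\eta_j\pm\zeta_j\quad(j\in[\ell]),\qquad1\pm\xi_\ell,\qquad2\pi\tau\pm\eta_\ell .
\]
Since $\|\omega_j\|\le\|(u,\eta)\|$, we have $\|a_j\|\le2\ell/\tau$ and $|b_j|\le2$.

If $\|u\|\le1$, choose $\eta_j=|\zeta_j|$ successively. Then $\|\omega_j\|=\|u\|$ and the polar angle of $\omega_j$ lies in $[0,\pi/2^{j-1}]$. All $q$ functions are therefore nonnegative, and $\|\tau\eta/\ell\|\le\tau$. This proves (ii).

For general $v$, we have $\|\omega_{j-1}\|\le\|\omega_j\|+(\eta_j-|\zeta_j|)_-$ and $\|\omega_\ell\|\le|\xi_\ell|+|\eta_\ell|$. Summing gives $\|\omega_j\|\le1+2\pi\tau+\Psi(v)$ for $0\le j\le\ell$. Hence
$\dist(v,\D)\le2\pi\tau+\Psi(v)+\tau(1+2\pi\tau+\Psi(v))$, which implies (i).
\end{proof}

\subsection{Finding the description inside a Gaussian matrix}

Define $z_j=\tau^3(\varepsilon b_j,a_j)\in\R^r$, so that $\|z_j\|\le\tau$. Consider a set $I\subseteq[p]\setminus[q]$ of size $n-r$ and an $n\times r$ matrix $U=[\bar x,U_1]$ with orthonormal columns such that $U^TY_I=0$. Put
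\[
K=[p]\setminus(I\cup[q]),\qquad g=\sum_{j\in[q]}y_j+\sum_{i\in K}\sgn(y_i^T\bar x)\,y_i .
\]
We call $(I,U)$ a \emph{trap} if the following conditions hold:
\begin{enumerate}[{\rm(T1)}]
\item $s_{\min}(Y_I)\ge n^{-1/2}$;
\item $\|U^Ty_j-z_j\|\le\gamma$ for all $j\in[q]$;
\item $\min_{i\in K}|y_i^T\bar x|\ge p^{-2}$ and $\sum_{i\in K}|y_i^T\bar x|\ge p/2$;
\item $\|U_1^Tg\|\le\gamma$ and $\|(\Id-UU^T)g\|\le1/(4\sqrt n)$.
\end{enumerate}

\begin{proposition}[Existence of a trap]\label{trap}
A trap exists with probability at least $c$.
\end{proposition}
\begin{proof}
Fix $n-r$ disjoint subsets of $[p]\setminus[q]$, each of size at least $p/(2n)$. Given $Y$, form $I$ by picking one index uniformly from each subset, and let $U$ be a uniformly random orthonormal basis of $\ker Y_I^T$. Let $(I',U')$ be a second sample, independent of the first given $Y$. Write ${\cal E}$ and ${\cal E}'$ for the events that these samples are traps. Applying the Cauchy-Schwarz inequality to $\Prob({\cal E}\,|\,Y)$ gives
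\begin{equation}\label{CS}
\Prob(\text{a trap exists})\ge\Prob({\cal E})^2/\Prob({\cal E}\cap{\cal E}').
\end{equation}
Condition (T4) says that the projection of $g$ onto $\bar x^\perp$ lies in a product of two balls. Let $V$ be the $(n-1)$-dimensional volume of this product, let $V_0$ be the volume of a ball of radius $\gamma$ in $\R^r$, and put
\[
P_1=\big(V_0(2\pi)^{-r/2}\big)^q,\qquad P_2=V(2\pi p)^{-(n-1)/2},\qquad P_0=P_1P_2 .
\]
Inscribing cubes in the balls and using $qr\ell\le Cn$, we obtain
\begin{equation}\label{P0}
1/P_1\le C^n,\qquad1/P_0\le(Cn\sqrt p)^n .
\end{equation}
We will show that $\Prob({\cal E})\ge cP_0$ and $\Prob({\cal E}\cap{\cal E}')\le CP_0^2$.

\emph{Step 1: the first moment.} The distance from a column of $Y_I$ to the span of the other columns of $Y_I$ has a chi distribution with $r+1$ degrees of freedom. With probability at least $1/2$, all these distances are at least one, and then (T1) holds by Lemma~\ref{facts}(ii). Now condition on $(I,Y_I,U)$. Since $\|z_j\|+\gamma\le2\tau$, condition (T2) has probability at least $P_1/2$. Given (T2), we have $\|\sum_{j\in[q]}y_j\|\le n$ with probability at least $1/2$. Independently, (T3) holds with probability at least $1/2$.

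Given the columns in $[q]$ and the numbers $y_i^T\bar x$, $i\in K$, the projection of $g$ onto $\bar x^\perp$ is Gaussian. Its covariance is $|K|\,\Id$, where $p-2n\le|K|\le p$, and on the events above its mean has norm at most $n$. Its density on the set in (T4) is then at least $\frac12(2\pi p)^{-(n-1)/2}$. Thus $\Prob({\cal E})\ge P_0/32$.

\emph{Step 2: a conditional bound for two samples.} Condition on ${\cal G}:=(I,I',Y_{I\cup I'},U,U')$. Let $\theta\in[0,\pi/2]$ be the angle between the lines spanned by $\bar x$ and $\bar x'$. Put $\Delta=\det(\Id-U^TU'U'^TU)$ and $\delta=p^{-2/3}$. We claim that
\begin{equation}\label{pair}
\frac{\Prob({\cal E}\cap{\cal E}'\,|\,{\cal G})}{P_0^2}\le
\begin{cases}
C\min\{\Delta^{-q/2},C^n\}(\sin\theta)^{-n/2}+1&\text{if }\sin\theta\ge\delta,\\
(Cn\sqrt p)^n&\text{in all cases}.
\end{cases}
\end{equation}
The vector $(U^Ty_j,U'^Ty_j)$ is Gaussian, and its covariance has determinant $\Delta$. Hence (T2) holds for both samples with probability at most $\min\{P_1^2\Delta^{-q/2},P_1\}$.

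Now condition also on the columns in $[q]$. Let $K_0=[p]\setminus(I\cup I'\cup[q])$ and $p_0=|K_0|\ge p-3n$. Up to fixed shifts, the two vectors constrained by (T4) are
\[
\xi=\sum_{i\in K_0}\sgn(y_i^T\bar x)(\Id-\bar x\bar x^T)y_i,\qquad
\xi'=\sum_{i\in K_0}\sgn(y_i^T\bar x')(\Id-\bar x'\bar x'^T)y_i .
\]
The vector $\xi$ is Gaussian on $\bar x^\perp$ with covariance $p_0\Id$. So (T4) holds for the first sample with probability at most $CP_2$. Together with \eqref{P0}, this proves the second bound in \eqref{pair}.

Suppose that $\sin\theta\ge\delta$. We bound the joint density of $(\xi,\xi')$. Changing the sign of $\bar x'$ only changes the sign of $\xi'$, so we may assume that $\langle\bar x,\bar x'\rangle\ge0$. Let $N_+$ and $N_-$ count the $i\in K_0$ for which the two signs agree and disagree, respectively. Then $N_-$ is binomial with parameters $p_0$ and $\theta/\pi$. By Chernoff's inequality, $N_\pm\ge(1-1/n)\E N_\pm$ outside an event of probability $2\exp(-p^{1/3}/(7n^2))$. This probability is at most $P_0^2$, by \eqref{P0} and $p\ge n^{10}$. Condition on all the signs, outside this event. The components of $(\xi,\xi')$ in the plane ${\cal P}={\rm span}\{\bar x,\bar x'\}$ are then independent of those orthogonal to ${\cal P}$.

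The components orthogonal to ${\cal P}$ form $n-2$ independent Gaussian pairs. The covariance of each pair has determinant
\[
4N_+N_-\ge(1-1/n)^2p_0^2\,\frac{4\theta(\pi-\theta)}{\pi^2}\ge(1-1/n)^2p_0^2\sin\theta .
\]
Their joint density is therefore at most $C(2\pi p)^{-(n-2)}(\sin\theta)^{-(n-2)/2}$.

For the components in ${\cal P}$, condition further on the columns whose signs disagree. Let $u$ be the projection onto ${\cal P}$ of $\sum\sgn(y_i^T\bar x)y_i$, summed over the remaining $N_+\ge p/3$ columns. Each summand is a planar Gaussian vector conditioned on a wedge of angle at least $\pi/2$, so it is log-concave with covariance at least $c\,\Id$. Thus $u$ is log-concave with covariance at least $cp\,\Id$. A planar log-concave density with covariance $\Sigma$ is bounded by $C(\det\Sigma)^{-1/2}$ \cite{LV}, so the density of $u$ is at most $C/p$. Up to shifts, the two components in ${\cal P}$ are $\langle u,e\rangle$ and $\langle u,e'\rangle$, where $e\perp\bar x$ and $e'\perp\bar x'$ are unit vectors in ${\cal P}$. Their joint density is therefore at most $C/(p\sin\theta)$.

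Multiplying the two density bounds, we see that (T4) holds for both samples with probability at most $CP_2^2(\sin\theta)^{-n/2}+P_0^2$. This proves \eqref{pair}.

\emph{Step 3: averaging.} Let $j=|I\cap I'|$ and $N=n-j$. A given value of $j$ has probability at most $2^n(2n/p)^j$. Given $I$, $I'$ and $Y_{I\cap I'}$, the frames $U$ and $U'$ are independent and uniform in an $N$-dimensional space. In particular, $\theta$ has density at most $Cn(\sin\theta)^{N-2}$. We split the expectation of \eqref{pair} into three parts.

First, the event $\sin\theta<\delta$ contributes at most
\[
\sum_j2^n(2n/p)^j\,Cn\delta^{n-j-1}(Cn\sqrt p)^n\le(Cn)^np^{1-n/6}\sum_j(2np^{-1/3})^j=o(1).
\]
Second, if $\sin\theta\ge\delta$, then $(\sin\theta)^{-n/2}\le\delta^{-j}(\sin\theta)^{-\max\{n/2-j,0\}}$, and the last factor has expectation at most $Cn$. So the event that $\sin\theta\ge\delta$ and $j>n/10$ contributes at most
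\[
1+C^n\sum_{j>n/10}(2np^{-1/3})^j=1+o(1).
\]
Finally, let $j\le n/10$. The variable $\sin^2\theta$ has distribution ${\rm Beta}(\frac{N-1}2,\frac12)$. The variable $\Delta$ is Wilks' statistic, and is distributed as a product of independent ${\rm Beta}(\frac{N-r-i+1}2,\frac r2)$ variables, $i\in[r]$; see \cite[Section~8.4]{And}. For $B\sim{\rm Beta}(a,b)$ and $0\le s\le a-1$, we have
\[
\E B^{-s}=\frac{\Gamma(a-s)\Gamma(a+b)}{\Gamma(a)\Gamma(a+b-s)}\le\exp\Big(\frac{2sb}{a-s}\Big),
\]
because $(\log\Gamma)''(x)\le2/x$ for $x\ge1$. Since $N\ge0.9n$, it follows that $\E(\sin\theta)^{-3n/4}\le C$ and $\E\Delta^{-3q/2}\le\exp(Cqr^2/n)\le C$. H\"older's inequality gives $\E[\Delta^{-q/2}(\sin\theta)^{-n/2}]\le C$.

Hence $\Prob({\cal E}\cap{\cal E}')\le CP_0^2$, and the conclusion follows from \eqref{CS}.
\end{proof}

\subsection{Slow convergence near a trap}

Fix a trap $(I,U)$ and suppose that $\|y_i\|\le p$ for all $i$. Put $\lambda=\langle g,\bar x\rangle$. By (T2) and (T3), we have $1\le\lambda\le p^2\le\tau^{-2}$. We use $U_1$ to identify $\R^{r-1}$, and hence $\D$, with a subset of $\bar x^\perp$. For $h\in\bar x^\perp$, define
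\[
\nu(h)=\varepsilon^{-2}\log\big(f(\bar x+\varepsilon h)/\lambda\big).
\]
The next lemma shows that $\nu$ behaves like the indicator function of $\D$.

\begin{lemma}\label{local}
\begin{enumerate}[{\rm(i)}]
\item If $\|h\|\le3$, then $\nu(h)\ge-\tau$. If also $\nu(h)\le2$, then $\dist(h,\D)\le9\tau$.
\item Every point of $\D$ is within $\tau$ of a point $\hat h$ such that $\nu(h)\le\tau$ whenever $\|h-\hat h\|\le\tau^{14}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\|h\|\le3$ and write $h=U_1v+h_\perp$, where $h_\perp$ lies in the range of $Y_I$. By (T3), the columns in $K$ have the same signs at $\bar x+\varepsilon h$ as at $\bar x$. Hence
\begin{equation}\label{expand}
f(\bar x+\varepsilon h)-\lambda=\varepsilon\langle g,h\rangle+\varepsilon\|Y_I^Th_\perp\|_1+2\sum_{j\in[q]}\big(y_j^T(\bar x+\varepsilon h)\big)_- .
\end{equation}
By (T2), we have
\begin{equation}\label{special}
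\big|y_j^T(\bar x+\varepsilon h)-\tau^3\varepsilon A_j(v)\big|\le2\gamma+\varepsilon p\|h_\perp\|\qquad\forall j\in[q].
\end{equation}
By (T1) and (T4), the first two terms on the right of \eqref{expand} add up to at least $\frac{3\varepsilon}{4\sqrt n}\|h_\perp\|-3\varepsilon\gamma$. The last sum is nonnegative, so we may replace its factor $2$ by $\tau^2$ and then use \eqref{special}. Since $\tau^2qp\le1/(4\sqrt n)$, this gives
\[
f(\bar x+\varepsilon h)-\lambda\ge\frac{\varepsilon}{2\sqrt n}\|h_\perp\|+\tau^5\varepsilon\Psi(v)-\gamma .
\]
Consequently,
\[
\frac{f(\bar x+\varepsilon h)-\lambda}{\lambda\varepsilon^2}\ge\tau^{-3}\big(\|h_\perp\|+\Psi(v)\big)-\tau^{10}.
\]
This implies $\nu(h)\ge-\tau$. If $\nu(h)\le2$, the left side is at most $3$, and Lemma~\ref{disc}(i) completes the proof of (i).

For (ii), take $v$ from Lemma~\ref{disc}(ii) and let $\hat h=U_1v$. By \eqref{expand}, \eqref{special} and (T4), we have $f(\bar x+\varepsilon\hat h)-\lambda\le5q\gamma$. Since $f$ is $p^2$-Lipschitz, it follows that $\nu(h)\le5q\tau^{10}+\tau^2\le\tau$ whenever $\|h-\hat h\|\le\tau^{14}$.
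\end{proof}

We can now prove the lower bound.

\begin{theorem}[Slow convergence on Gaussian data]\label{lower}
There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $n^{10}\le p\le2^{n^{1/3}}$, and let $Y\in\R^{n\times p}$ have independent standard Gaussian entries. With probability at least $c$, there is $\hat x\in\M$ such that every tangential descent sequence with $\|x^0-\hat x\|\le2^{-26n^{1/3}}$ satisfies
\[
\dist(0,\partial F(x^k))\ge2^{-22n^{1/3}}\qquad\forall k\le2^{n^{1/3}/7}.
\]
In particular, from these initial points Algorithm~\ref{alg} needs more than $2^{n^{1/3}/7}$ iterations for every choice of stepsizes.
\end{theorem}
\begin{proof}
The bounds $\|y_i\|\le p$ fail with probability $o(1)$. By Proposition~\ref{trap}, we may therefore assume that Lemma~\ref{local} applies. For $h,h'\in\bar x^\perp$ of norm at most $3$, put
\[
X(h)=\frac{\bar x+\varepsilon h}{\|\bar x+\varepsilon h\|},\qquad
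Z(h,h')=\frac{\bar x+\varepsilon h'}{\langle X(h),\bar x+\varepsilon h'\rangle}.
\]
Thus $Z(h,h')$ is the multiple of $X(h')$ that lies in the tangent hyperplane at $X(h)$. By homogeneity of $f$,
\begin{align}
\varepsilon^{-2}\log\frac{f(X(h))}\lambda&=\nu(h)-\tfrac12\|h\|^2+O(\tau),\label{value}\\
\varepsilon^{-2}\log\frac{f(Z(h,h'))}{f(X(h))}&=\nu(h')-\nu(h)+\|h\|^2-\langle h,h'\rangle+O(\tau).\label{step}
\end{align}
Let $\hat h$ be given by Lemma~\ref{local}(ii) for the point $\alpha e_1+e_2\in\D$, and let $\hat x=X(\hat h)$. Any $x^0$ as in the statement equals $X(h^0)$ for some $h^0$ with $\|h^0-\hat h\|\le\tau^{14}$. Hence $\nu(h^0)\le\tau$ and $\|h^0\|^2\ge1-O(\tau)$.

Call $h$ \emph{admissible} if $\|h\|\le2$ and $f(X(h))\le f(x^0)$. For such $h$, \eqref{value} gives $\nu(h)\le\frac12(\|h\|^2-1)+O(\tau)$. In particular $\nu(h)\le2$, and Lemma~\ref{local}(i) yields
\begin{equation}\label{adm}
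\dist(h,\D)\le9\tau,\qquad\big|\|h\|^2-1\big|\le3\alpha,\qquad-\tau\le\nu(h)\le2\alpha .
\end{equation}

We first show that all steps are short. Suppose that $x^k=X(h^k)$ with $h^k$ admissible. By convexity, the normalization of $x^k+sd^k$ has objective value at most $f(x^k)$ for every $s\in[0,1]$. By \eqref{adm}, no admissible point has norm $2$, so this path cannot leave $\{X(h):\|h\|<2\}$. Thus $x^{k+1}=X(h^{k+1})$ with $h^{k+1}$ admissible, and $x^k+d^k=Z(h^k,h^{k+1})$. From \eqref{step} and \eqref{adm} we obtain $\|h^k\|^2-\langle h^k,h^{k+1}\rangle\le3\alpha$. Therefore
\[
\|h^{k+1}-h^k\|^2=2\big(\|h^k\|^2-\langle h^k,h^{k+1}\rangle\big)+\|h^{k+1}\|^2-\|h^k\|^2\le12\alpha .
\]
Since $2^{n^{1/3}/7}\le\alpha^{-1/2}/16$, we have $\|h^k-h^0\|\le1/4$ for all $k\le2^{n^{1/3}/7}$.

Fix such a $k$, and let $\varrho(e_1\cos\psi+e_2\sin\psi)$ be the point of $\D$ closest to $h^k$. Then $1/2\le\varrho\le2$ and $\sin\psi\ge1/4$. Membership in $\D$ means that $(\varrho-\alpha\cos\psi)^2+\alpha^2\sin^2\psi\le1$, so
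\[
\varrho-\alpha\cos\psi\le1-\alpha^2/32 .
\]
By Lemma~\ref{local}(ii), there is $h'$ within $\tau$ of $\alpha e_1+e_1\cos\psi+e_2\sin\psi$ with $\nu(h')\le\tau$. It satisfies
\[
\langle h^k,h'\rangle-\|h^k\|^2=\varrho(1+\alpha\cos\psi-\varrho)+O(\tau)\ge\alpha^2/64-O(\tau).
\]
Recall that $\alpha^2=\tau^{2/3}$ and note that $f(x^k)\ge1/2$. By \eqref{step}, the point $z=Z(h^k,h')$ satisfies $f(z)\le f(x^k)-\tau^{21}$. Moreover, $z-x^k\perp x^k$ and $\|z-x^k\|\le1$. The subgradient inequality and \eqref{distF} now give $\dist(0,\partial F(x^k))\ge\tau^{21}\ge2^{-22n^{1/3}}$.
\end{proof}

\section{A matching upper bound for smoothed data}\label{sec4}

In this section, $2\le n\le p$ and $Y=\bar Y+\sigma G$. Here the columns of $\bar Y$ have norm at most one, $0<\sigma\le1$, and $G$ has independent standard Gaussian entries. We set
\[
m=\lceil10n^{1/3}\rceil,\qquad R=p^{10m}/\sigma,
\]
and write $a\lesssim b$ for $a\le R^Cb$. Our aim is to prove that $\E T(Y)\lesssim1$. By \eqref{trivial}, we may assume that $\min\{n-1,p-n+1\}>3m$, which forces $p\ge n>160$. Almost surely every $n$ columns are linearly independent, so $|I(x)|=n-1$ for every vertex $x$.

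\subsection{Properties of the perturbed matrix}

\begin{lemma}\label{good}
Outside an event of probability $Cp^{-\min\{n-1,p-n+1\}}$, the following statements hold.
\begin{enumerate}[{\rm(i)}]
\item $\|Y\|\le p$ and $s_{\min}(Y)\ge1/R$. In particular, $1/R\le f\le p^2$ on $\M$.
\item $|y_i^Tx|\ge R^{-n}$ for every vertex $x$ and every $i\notin I(x)$.
\item For every $z\in\M$, at most $n+m^2$ columns satisfy $|y_i^Tz|\le1/R$.
\item If $|I|=n-1$, then $Y_I$ has fewer than $m$ singular values below $1/R$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use Lemma~\ref{facts}(i) and (ii) repeatedly, together with $\sigma R=p^{10m}$ and $m^3\ge1000n$.

We have $\|G\|\le2\sqrt p+p/2$ outside an event of probability $e^{-p^2/8}\le p^{-n}$, and then $\|Y\|\le p$. If $s_{\min}(Y)<1/R$, then some row of $Y$ is within $\sqrt n/R$ of the span of the other rows. This has probability at most $n(p^{1-10m})^{p-n+1}$, which proves (i). Item (ii) fails with probability at most $p^nR^{-n}/\sigma\le p^{-n}$.

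If (iii) fails, there is $J$ with $|J|=n+m^2+1$ such that some row of $Y_J$ is within $p/R$ of the span of its other rows. This has probability at most $np^{n+m^2+1}(p^{1-10m})^{m^2+2}\le p^{-n}$.

If (iv) fails, then $\|Y_Iz\|\le\|z\|/R$ on an $m$-dimensional subspace $Z\subseteq\R^I$. Apply Lemma~\ref{facts}(iii) with $S=I$ to obtain $B$ with $|B|=m$. For each $b\in B$, there is $z\in Z$ with $z_b=1$, $z_{B\setminus\{b\}}=0$ and $\|z\|_\infty\le1$. So each $y_b$ is within $\sqrt n/R$ of the range of $Y_{I\setminus B}$, which has codimension $m+1$. A union bound over $I$ and $B$ gives probability at most $p^{n+m}(p^{1-10m})^{m(m+1)}\le p^{-n}$.
\end{proof}

Call $J\subseteq[p]$ a \emph{patch} if $|J|=\min\{p,n+m^2\}$, and let $\V_J$ be the set of vertices $x$ with $I(x)\subseteq J$. There are at most $p^{n+m^2}$ patches, and $|\V_J|\le2p^{m^2+1}$. By Lemma~\ref{good}(iii), the vertices in any ball of radius $1/(pR)$ centered on $\M$ belong to a single $\V_J$.

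The next lemma is the source of the exponent $1/3$.

\begin{lemma}\label{select}
Let $A$ be a matrix with $m$ rows whose entries are independent Gaussian variables with variance $\sigma^2$ and arbitrary means. Let ${\cal U}$ be a fixed family of at most $p^{3m^2}$ pairs $(u,\beta)$. With probability at least $1-p^{-7m^3}$, for every $\vartheta>0$ the set
\[
\{u:\;(u,\beta)\in{\cal U}\text{ and }\|Au-\beta\|\le\vartheta\text{ for some }\beta\}
\]
lies within distance $R\vartheta$ of a subspace of dimension less than $m$.
\end{lemma}
\begin{proof}
If the conclusion fails, we can successively choose $(u_j,\beta_j)\in{\cal U}$, $j\in[m]$, such that
\[
\|Au_j-\beta_j\|<\delta_j/R,\qquad\text{where }\delta_j=\dist(u_j,{\rm span}\{u_1,\dots,u_{j-1}\})>0 .
\]
Fix such a sequence in ${\cal U}$. Given $Au_1,\dots,Au_{j-1}$, the vector $Au_j$ is Gaussian with covariance $\sigma^2\delta_j^2\Id$. So all $m$ inequalities hold with probability at most $(\sigma R)^{-m^2}=p^{-10m^3}$. There are at most $p^{3m^3}$ sequences.
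\end{proof}

\subsection{Objective values at degenerate vertices}

Let $x$ be a vertex. We call $w\in\R^p$ a \emph{multiplier} at $x$ if $w_i=\sgn(y_i^Tx)$ for all $i\notin I(x)$, and we call it \emph{feasible} if also $\|w\|_\infty\le1$. Its residual is $\res(x,w)=Yw-f(x)x$, which is orthogonal to $x$. For $x'\in\M$, define
\begin{equation}\label{gap1}
{\rm gap}(x';w):=f(x')-\langle Yw,x'\rangle=\sum_{i=1}^p\big(\sgn(y_i^Tx')-w_i\big)\,y_i^Tx' .
\end{equation}
Substituting $Yw=f(x)x+\res(x,w)$ gives
\begin{equation}\label{gap2}
{\rm gap}(x';w)=f(x')-f(x)+\frac{f(x)}2\|x'-x\|^2-\langle\res(x,w),x'-x\rangle .
\end{equation}

\begin{definition}[Degenerate vertex]
Let ${\cal S}=\{R^j:\;j\in{\mathbb Z},\ -n\le j\le5\}$, and let $\theta,\delta\in{\cal S}$ with $\theta\le\delta$. A vertex $x$ is \emph{$(\delta,\theta)$-degenerate} if it has a feasible multiplier $w$ such that
\begin{enumerate}[{\rm(a)}]
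\item $\|\res(x,w)\|\le\delta$;
\item $|y_i^Tx|\le\theta$ for at least $m$ indices $i\notin I(x)$;
\item $1-|w_i|\le\delta^2/\theta$ for at least $2m$ indices $i\in I(x)$.
\end{enumerate}
\end{definition}

A patch may contain many more than $R^C$ degenerate vertices. We show that their objective values nevertheless fall into few short intervals.

\begin{proposition}[Covering the degenerate values]\label{cover}
Outside the event in Lemma~\ref{good} and a further event of probability $p^{-n}$, the following holds. For every patch $J$ and all $\theta\le\delta$ in ${\cal S}$, the values of $f$ at the $(\delta,\theta)$-degenerate vertices in $\V_J$ are covered by $R$ intervals of length $R^C\delta^2$.
\end{proposition}
\begin{proof}
Fix $J$, $\delta$ and $\theta$, and put $\eta=\delta^2/\theta\ge\delta$. We attach two labels to each degenerate vertex and show that vertices with the same labels have close values. In doing so we apply Lemma~\ref{select} at most $2p^{n+m^2}(n+6)^2(2p)^m$ times in total, over all $J$, $\delta$ and $\theta$. All these applications succeed outside an event of probability $p^{-n}$.

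\emph{Step 1: primal labels.} Fix $H\subseteq[p]$ with $|H|=m$. The vertices $x\in\V_J$ with $I(x)\cap H=\emptyset$ are determined by the columns outside $H$. Condition on those columns and apply Lemma~\ref{select} to these vertices, with $A=Y_H^T$ and $\beta=0$. We obtain a subspace $E_H$ of dimension less than $m$ with the following property. Each of these vertices that satisfies $\|Y_H^Tx\|_\infty\le\theta$ is within $R\sqrt m\,\theta$ of some $\tilde x\in E_H$. In particular, $|y_i^T(x-\tilde x)|\le R^2\theta$ for all $i$.

For a degenerate vertex $x\in\V_J$, choose $H$ as in (b). Its \emph{primal label} consists of $H$ and the signs of the $2p$ numbers $y_i^T\tilde x\pm R^2\theta$. By Lemma~\ref{facts}(iv), there are at most $p^m(4p+1)^m$ primal labels. Suppose that $x$ and $x'$ have the same primal label. If $|y_i^T\tilde x'|>R^2\theta$, then $y_i^Tx$ and $y_i^Tx'$ have the same nonzero sign. Hence
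\begin{equation}\label{primal}
\sgn(y_i^Tx)\ne\sgn(y_i^Tx')\quad\Longrightarrow\quad|y_i^Tx'|\le2R^2\theta .
\end{equation}

\emph{Step 2: a family of candidate multipliers.} Fix $H\subseteq[p]$ with $|H|=m$ and $s_H\in\{\pm1\}^H$. Let $W$ be the orthonormal basis obtained from $Y_H$ by the Gram-Schmidt process, and let $\Pi=WW^T$. Condition on $Y_H$ and $(\Id-\Pi)Y_{H^c}$. The matrix $A=W^TY_{H^c}$ then has independent Gaussian entries with variance $\sigma^2$.

A vertex $x$ with $H\subseteq I(x)$ satisfies $\Pi x=0$. So these vertices, and all the numbers $y_i^Tx$, are determined by the conditioning. Take such a vertex $x\in\V_J$, a set $B\subseteq I(x)\setminus H$ with $|B|<m$, and $s_B\in\{\pm1\}^B$. Consider the following system in $u\in\R^{H^c}$:
\begin{equation}\label{system}
\begin{gathered}
u_i=\sgn(y_i^Tx)\ \ \forall i\notin I(x),\qquad\|u_B-s_B\|_\infty\le\eta,\\
\|(\Id-\Pi)Y_{H^c}u-f(x)x\|\le\delta .
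\end{gathered}
\end{equation}
When it is solvable, call its least norm solution a \emph{candidate}. The candidates are determined by the conditioning, and there are at most $2p^{m^2+1}(2p+1)^m\le p^{3m^2}$ of them. Apply Lemma~\ref{select} with $\beta=-W^TY_Hs_H$. We obtain a subspace $E_{H,s_H}\subseteq\R^{H^c}$ of dimension less than $m$ such that every candidate $u$ satisfies
\begin{equation}\label{cand}
\|W^T(Y_{H^c}u+Y_Hs_H)\|\le R^3\eta\quad\Longrightarrow\quad\dist(u,E_{H,s_H})\le R^4\eta .
\end{equation}

\emph{Step 3: dual labels.} Let $x\in\V_J$ be degenerate with multiplier $w$, and put $I=I(x)$. By (c), there are $S\subseteq I$ with $|S|=2m$ and signs $s_i$ such that $|w_i-s_i|\le\eta$ for $i\in S$. Let $Z\subseteq\R^I$ be spanned by the right singular vectors of $Y_I$ with singular values below $1/R$. Then $\dim Z<m$ by Lemma~\ref{good}(iv). Choose $B\subseteq S$ by Lemma~\ref{facts}(iii), so that $|B|<m$, and choose $H\subseteq S\setminus B$ with $|H|=m$. Every $v\in\R^I$ is within $R\|Y_Iv\|$ of $Z$. By the choice of $B$, it follows that
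\begin{equation}\label{pin}
|v_i|\le m\big(\|v_B\|_\infty+R\|Y_Iv\|\big)\qquad\forall i\in S,\ v\in\R^I .
\end{equation}
By (a), the vector $w_{H^c}$ solves \eqref{system} for $(x,B,s_B)$. Let $u$ be the corresponding candidate. Extend it to $\hat w\in\R^p$ by choosing $\hat w_H$ so that $\Pi Y\hat w=0$. Then $\hat w$ is a multiplier at $x$, possibly infeasible, and $\|\res(x,\hat w)\|\le\delta$.

The vector $v=\hat w-w$ is supported on $I$ and satisfies $\|Yv\|\le2\delta$ and $\|v_B\|_\infty\le2\eta$. By \eqref{pin} and $\delta\le\eta$, we obtain $\|\hat w_H-s_H\|_\infty\le R^2\eta$. Therefore
\[
\|W^T(Y_{H^c}u+Y_Hs_H)\|=\|W^TY_H(s_H-\hat w_H)\|\le R^3\eta .
\]
By \eqref{cand}, there is a point $\tilde w$ in the affine space $\{s_H\}\times E_{H,s_H}$ with $\|\hat w-\tilde w\|_\infty\le R^4\eta$.

The \emph{dual label} of $x$ consists of $H$, $s_H$ and the signs of the $4p$ numbers $\tilde w_i\pm1\pm R^4\eta$. There are at most $(2p)^m(8p+1)^m$ dual labels. Suppose that $x$ and $x'$ have the same dual label and that $y_i^Tx'\ne0$. Then $\hat w_i'=\sgn(y_i^Tx')$, so $\tilde w_i'$ is within $R^4\eta$ of this sign, and hence so is $\tilde w_i$. Thus
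\begin{equation}\label{dual}
y_i^Tx'\ne0\quad\Longrightarrow\quad|\sgn(y_i^Tx')-\hat w_i|\le2R^4\eta .
\end{equation}

\emph{Step 4: comparing values.} There are at most $R$ pairs of labels. Let $x$ and $x'$ have the same pair. Only indices with $y_i^Tx'\ne0$ and $\sgn(y_i^Tx)\ne\sgn(y_i^Tx')$ contribute to ${\rm gap}(x';\hat w)$ in \eqref{gap1}. By \eqref{primal} and \eqref{dual},
\[
|{\rm gap}(x';\hat w)|\le4pR^6\theta\eta\lesssim\delta^2 .
\]
The same bound holds for $|{\rm gap}(x;\hat w')|$. Adding the two corresponding instances of \eqref{gap2} and using $f\ge1/R$ gives
\[
\|x-x'\|^2\lesssim\delta^2+\delta\|x-x'\| .
\]
Hence $\|x-x'\|\lesssim\delta$, and \eqref{gap2} now yields $|f(x)-f(x')|\lesssim\delta^2$.
\end{proof}

\subsection{Counting the iterations}

Suppose that the conclusions of Lemma~\ref{good} hold, and consider a run of Algorithm~\ref{alg} with $t_k\equiv\infty$. For $k\ge1$, the optimality condition of the subproblem gives a feasible multiplier $w^k$ at $x^k$ such that
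\[
Yw^k=\lambda_kx^{k-1},\qquad\lambda_k=f(x^{k-1}+d^{k-1})\le f(x^{k-1}).
\]
With $c_k=\langle x^{k-1},x^k\rangle$, we have $f(x^k)=\lambda_kc_k$ and $\res(x^k,w^k)=\lambda_k(x^{k-1}-c_kx^k)$. Consequently,
\begin{equation}\label{descent}
f(x^{k-1})-f(x^k)\ge\frac{\|x^k-x^{k-1}\|^2}{2R},\qquad
\|\res(x^k,w^k)\|\le p^2\|x^k-x^{k-1}\| .
\end{equation}
We next show that every sufficiently long block of iterates contains a vertex that is degenerate at the scale of the progress made in that block.

\begin{lemma}\label{window}
Let $L=p^{7m}$, let $x^{k+1},\dots,x^{k+L}$ be consecutive iterates, and put $\mu=f(x^k)-f(x^{k+L})$. Then one of these $L$ iterates is $(\delta,\theta)$-degenerate for some $\theta\le\delta$ in ${\cal S}$ with $\delta^2\le R^8\mu$.
\end{lemma}
\begin{proof}
By \eqref{descent}, the Cauchy-Schwarz inequality and $L\le R$, these iterates are within $2R\sqrt\mu$ of one another, and their residuals have norm at most $R\sqrt\mu$. By \eqref{gap2}, we have ${\rm gap}(x^j;w^i)\le R^3\mu$ for any two of them.

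For a vertex $x$, let $\theta(x)$ be the $m$th smallest of the numbers $|y_i^Tx|$, $i\notin I(x)$. Let $x$ be an iterate in the block that minimizes $\theta(\cdot)$, and let $w$ be its multiplier. At most $p^{6m}$ vertices $x'$ satisfy $|I(x)\setminus I(x')|<3m$. The iterates are distinct, so some $x'$ in the block has $|I(x)\setminus I(x')|\ge3m$. At least $2m$ indices $i\in I(x)\setminus I(x')$ then satisfy $|y_i^Tx'|\ge\theta(x')\ge\theta(x)$. Since $w$ is feasible, all terms in \eqref{gap1} are nonnegative. For each of these indices, we therefore have
\[
(1-|w_i|)\,\theta(x)\le{\rm gap}(x';w)\le R^3\mu,\qquad
\theta(x)\le|y_i^T(x'-x)|\le R^2\sqrt\mu .
\]
Let $\theta$ and $\delta$ be the integer powers of $R$ with $\theta(x)\le\theta<R\,\theta(x)$ and $R^3\sqrt\mu\le\delta<R^4\sqrt\mu$. Then $R^{-n}\le\theta\le\delta\le R^5$, by the last display and Lemma~\ref{good}(i) and (ii). Conditions (a) and (b) hold by construction, and (c) holds because $R^3\mu/\theta(x)\le R^4\mu/\theta\le\delta^2/\theta$.
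\end{proof}

\begin{theorem}[Smoothed upper bound]\label{upper}
There is an absolute constant $C$ with the following property. Let $2\le n\le p$ and $0<\sigma\le1$, let $\bar Y\in\R^{n\times p}$ have columns of norm at most one, and let $G$ have independent standard Gaussian entries. Then
\[
\E\,T(\bar Y+\sigma G)\le p^{Cn^{1/3}}\sigma^{-C}.
\]
\end{theorem}
\begin{proof}
By \eqref{trivial}, the exceptional events in Lemma~\ref{good} and Proposition~\ref{cover} contribute $O(1)$ to the expectation. It suffices to show that $T(Y)\lesssim1$ outside them.

First consider consecutive iterates that all belong to one set $\V_J$. Divide them into blocks of length $L$, discarding fewer than $L$ iterates at the end. Lemma~\ref{window} selects a $(\delta,\theta)$-degenerate iterate from each block. Assign the block to $(\delta,\theta)$ and to an interval from Proposition~\ref{cover} that contains the value of this iterate. The ranges $[f(x^{k+L}),f(x^k)]$ of the blocks have disjoint interiors. The range of a block assigned to a given interval meets that interval and has length at least $R^{-8}\delta^2$. Hence at most $R^{C+8}+2$ blocks are assigned to it. There are at most $(n+6)^2R$ intervals in all. We conclude that there is an integer $L_1\lesssim1$ such that no $L_1$ consecutive iterates belong to one $\V_J$.

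Now take any $L_1$ consecutive iterates of index at least one. By Lemma~\ref{good}(iii), one of them is at distance more than $1/(pR)$ from the first. By \eqref{descent} and the Cauchy-Schwarz inequality, $f$ decreases by at least $1/(2p^2R^3L_1)$ along them. Since $0\le f\le p^2$, the run has at most $(2p^4R^3L_1+1)L_1\lesssim1$ iterations. Finally, $R^C=p^{10Cm}\sigma^{-C}$ and $m\le11n^{1/3}$.
\end{proof}

Combining the two theorems determines the exponent.

\begin{corollary}[Average-case and smoothed complexity]
Fix $a\ge10$. Let $n^{10}\le p\le n^a$ and $n^{-a}\le\sigma\le1$. For all sufficiently large $n$,
\[
cn^{1/3}\le\log\E\,T(G)\le\log\sup_{\bar Y}\E\,T(\bar Y+\sigma G)\le Ca\,n^{1/3}\log n,
\]
where the supremum is over all $\bar Y\in\R^{n\times p}$ with columns of norm at most one. The first inequality remains true if $T$ is replaced by the largest iteration count over initial points for any other stepsize rule in Algorithm~\ref{alg}.
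\end{corollary}
\begin{proof}
The first inequality and the last assertion follow from Theorem~\ref{lower}. The second inequality follows by taking $\bar Y=0$, since $T(\sigma G)=T(G)$. The third follows from Theorem~\ref{upper}.
\end{proof}

\end{document}
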